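# A polynomial lower bound for the implicit midpoint forward-backward splitting method with predetermined step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the implicit midpoint forward-backward method of Yang and Zhao can be accelerated by the choice of its step sizes. The problem is to minimize $F+G$ in a Hilbert space, where $F$ is smooth and strongly convex with condition number $\kappa$, and $G$ is convex. The method is taken without viscosity, relaxation or error terms, and the step sizes are arbitrary positive numbers fixed in advance. For linear systems it is classical that $O(\log\kappa)$ steps per digit of accuracy suffice. We prove that this remains true if $G=0$, and also if $F$ is quadratic, but fails in general. There is an absolute constant $c>0$ such that, for all large $\kappa$ and any $N$ step sizes, some finite-dimensional problem retains at least the fraction $\exp(-N\kappa^{-c})$ of its initial error. Here $G$ can be the indicator of an orthant or a multiple of the $\ell_1$ norm. We also show that a constant step always achieves $O(\sqrt\kappa)$ steps per digit.

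*Keywords:* Forward-backward algorithm, implicit midpoint rule, step-size schedule, lower bound, convex minimization.

*2020 MSC:* 47J25, 65K05, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem of finding $x^*\in H$ with

$$0\in\nabla F(x^*)+\partial G(x^*), \tag{1.1}$$

where $F$ is convex with an $L$-Lipschitz gradient, and $G$ is proper, convex and lower semicontinuous. The forward-backward method [8] for (1.1) is

$$x_{n+1}=J_{r_n}(x_n-r_n\nabla F(x_n)),\qquad J_r=(I+r\partial G)^{-1}.$$

Its classical step range is $r_n<2/L$. With under-relaxation the range extends to $r_n<4/L$, see [3, 6].

In 2017, Yang and Zhao [16] combined this method with viscosity approximation [10] and the implicit midpoint rule [1]. For problem (1.1) their iteration reads

$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nJ_{r_n}(I-r_n\nabla F)\Big(\frac{x_n+x_{n+1}}2\Big)+e_n, \tag{1.2}$$

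where $f$ is a contraction and $\alpha_n+\lambda_n+\delta_n=1$. They proved strong convergence in a Banach space setting and applied it to convex minimization and to linear systems. In both applications they require $\limsup r_n<2/L$.

We ask how much is gained by removing this restriction. Suppose that $F$ is $\mu$-strongly convex, and put $\kappa=L/\mu$. The solution is then unique, so no viscosity term is needed to select it. We take $\alpha_n=\lambda_n=0$ and $e_n=0$, which gives

$$x_{n+1}=J_{r_n}(I-r_n\nabla F)\Big(\frac{x_n+x_{n+1}}2\Big),\qquad n\ge1. \tag{1.3}$$

This iteration is well defined for all $r_n>0$. For $G=0$ and $F(x)=\nu\|x\|^2/2$, a step multiplies the error by $(1-r_n\nu)/(1+r_n\nu)$. Taking $\nu=\mu$ shows that steps $r_n\le2/L$ need at least of order $\kappa\log(1/\varepsilon)$ iterations to reach relative error $\varepsilon$.

For linear systems, the best unrestricted steps solve Zolotarev's rational approximation problem [4, 17]. They reduce the count to order $\log\kappa\,\log(1/\varepsilon)$. The same order is reached by the geometric cycles of steps used in alternating direction methods [12, 14]. These results rest on spectral theory. For nonquadratic $F$ and $G=0$, the best bound known to us is $O(\sqrt\kappa\log(1/\varepsilon))$, from the contraction factor of the reflected resolvent [7].

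For explicit gradient descent, Altschuler and Parrilo [2] showed that varying the steps accelerates nonquadratic problems too. Bok and Altschuler [5] proved that the same order of acceleration holds in the presence of a nonsmooth term $G$. Related schedules for the relaxed proximal point method appear in [15].

The purpose of this paper is to show that, for (1.3), the term $G$ changes the best possible dependence on $\kappa$ from logarithmic to polynomial. For a class of problems, let $N(\kappa,\varepsilon)$ be the least $N$ for which some steps $r_1,\dots,r_N$ guarantee $\|x_{N+1}-x^*\|\le\varepsilon\|x_1-x^*\|$ on the whole class, in every dimension. For large $\kappa$ and $\varepsilon\le1/\kappa$ we obtain the following.

| Class of problems | $N(\kappa,\varepsilon)/\log(1/\varepsilon)$ | Results |
|---|---|---|
| $G=0$, arbitrary $F$ | $\Theta(\log\kappa)$ | Theorem 4.1, Lemma 2.2 |
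| quadratic $F$, arbitrary $G$ | $\Theta(\log\kappa)$ | Theorem 4.2, Lemma 2.2 |
| arbitrary $F$ and $G$ | at least $\kappa^c$, at most $O(\sqrt\kappa)$ | Theorems 3.3 and 3.5 |

The lower bound in the last row is our main result. We count implicit steps, not gradient evaluations, so the oracle bounds of Nemirovsky and Yudin [11] do not apply. By the first two rows, a hard example needs both a nonquadratic $F$ and a nonzero $G$.

The proof uses the interpolation theorem of Taylor, Hendrickx and Glineur [13]. It cuts the sequence of steps into blocks and gives each block new orthogonal directions, a device familiar from lower bounds for gradient methods [9, 11]. The two constructions specific to (1.3) are an amplification of the error by a large step that follows much smaller ones, and a cancellation of consecutive large steps in pairs.

The value of $c$ given by the proof is very small, and we do not determine the optimal exponent in $(0,1/2]$. The example depends on the steps. Adaptive steps and nonzero $\alpha_n,\lambda_n$ are not covered.

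## 2. Preliminaries

Throughout, $0<\mu<L$, and $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $\Phi=F+G$ and $\Delta(x)=\Phi(x)-\Phi(x^*)$. A *schedule* is a finite sequence of positive steps. For points $x_n$ we put

$$m_n=\frac{x_n+x_{n+1}}2,\qquad d_n=\frac{x_n-x_{n+1}}2 .$$

With $a_n=\nabla F(m_n)$, relation (1.3) is equivalent to

$$d_n/r_n-a_n\in\partial G(x_{n+1}). \tag{2.1}$$

Thus $x_{n+1}$ exists and is unique, being the minimizer of the strongly convex function

$$y\mapsto G(y)+2F\Big(\frac{x_n+y}2\Big)+\frac{\|y-x_n\|^2}{4r_n}. \tag{2.2}$$

Relation (2.1) is unaffected by translating the problem, adding constants, or moving a linear function from $F$ to $G$. We may therefore assume that the problem is *normalized*, that is, $x^*=0$, $F(0)=G(0)=0$ and $F,G\ge0$. Then

$$F(x)\ge\frac\mu2\|x\|^2,\qquad F(x)\ge\frac1{2L}\|\nabla F(x)\|^2 .$$

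For a finite family of triples $(m_i,a_i,\varphi_i)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$, we use the notation

$$\ell_i(w)=\varphi_i+\langle a_i,w-m_i\rangle,\qquad \varphi_i^*=\langle a_i,m_i\rangle-\varphi_i,$$

$$\Gamma(i,k)=\varphi_k-\ell_i(m_k)=\varphi_i^*+\varphi_k-\langle a_i,m_k\rangle .$$

**Lemma 2.1** ([13, Theorem 4])**.** *There is $F\in\mathcal F_{\mu,L}$ with $F(m_i)=\varphi_i$ and $\nabla F(m_i)=a_i$ for all $i$ if and only if, for all $i,k$,*

$$\Gamma(i,k)\ge\frac1{2(1-\mu/L)}\Big(\frac{\|a_i-a_k\|^2}L+\mu\|m_i-m_k\|^2-\frac{2\mu}L\langle a_i-a_k,m_i-m_k\rangle\Big).$$

Since $\langle a_i-a_k,m_i-m_k\rangle=\Gamma(i,k)+\Gamma(k,i)$, a sufficient condition when $L\ge2\mu$ is

$$\Gamma(i,k)\ge\mu\|m_i-m_k\|^2+\frac1L\|a_i-a_k\|^2\quad\text{for all }i,k. \tag{2.3}$$

The next lemma is the classical lower estimate in Zolotarev's problem.

**Lemma 2.2.** *For every schedule $(r_1,\dots,r_N)$ there is $\nu\in[\mu,L]$ such that*

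$$\prod_{n=1}^N\Big|\frac{1-r_n\nu}{1+r_n\nu}\Big|\ge\exp\Big(-\frac{\pi^2N}{2\log\kappa}\Big).$$

*Proof.* Average the logarithm of the product against $d\nu/(\nu\log\kappa)$ on $[\mu,L]$, and use $\int_0^\infty\log\big|\frac{1+t}{1-t}\big|\frac{dt}t=\frac{\pi^2}2$. □

All our upper bounds come from the following estimates.

**Lemma 2.3.** *Let the problem be normalized, let $\{x_n\}$ satisfy (1.3), and put $E_n=F(m_n)+\frac12(G(x_n)+G(x_{n+1}))$.*

(i) *If $r_1=1/L$, then $\Phi(x_2)\le G(x_2)+2F(m_1)+L\|d_1\|^2\le\frac L2\|x_1\|^2$.*

(ii) *If $G(x_1)<\infty$, then $E_1+\frac{\|d_1\|^2}{2r_1}\le\big(\frac12+\frac1{4r_1\mu}\big)\Phi(x_1)$.*

(iii) *If $G(x_1)<\infty$ and $n\ge2$, then*

$$E_{n-1}-E_n\ge\frac1{r_n}\langle d_n,d_{n-1}+d_n\rangle+\frac1{2L}\|a_n-a_{n-1}\|^2 .$$

*Proof.* Comparing the values of (2.2) at $x_2$ and at $0$ gives

$$G(x_2)+2F(m_1)+\frac{\|d_1\|^2}{r_1}\le2F(x_1/2)+\frac{\|x_1\|^2}{4r_1}.$$

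For (i), use $2F(x_1/2)\le L\|x_1\|^2/4$ and

$$F(x_2)\le F(m_1)+\|a_1\|\|d_1\|+\tfrac L2\|d_1\|^2\le2F(m_1)+L\|d_1\|^2.$$

For (ii), use $2F(x_1/2)\le F(x_1)$ and $\|x_1\|^2\le2\Phi(x_1)/\mu$.

For (iii), put $v=d_{n-1}+d_n=m_{n-1}-m_n=(x_{n-1}-x_{n+1})/2$, and add the inequalities

$$F(m_{n-1})-F(m_n)\ge\langle a_n,v\rangle+\frac{\|a_n-a_{n-1}\|^2}{2L},\qquad \frac{G(x_{n-1})-G(x_{n+1})}2\ge\Big\langle\frac{d_n}{r_n}-a_n,v\Big\rangle .\qquad\square$$

## 3. Main results

For the lower bound, $G$ is the indicator function of the orthant $\mathbb R^D_+$. We construct the trajectory first and obtain $F$ from Lemma 2.1.

A *configuration* for a schedule $(r_1,\dots,r_N)$ consists of points $x_1,\dots,x_{N+1}\in\mathbb R^D_+$, vectors $a_n$ and numbers $\varphi_n$ such that

$$a_n-d_n/r_n\in\mathbb R^D_+,\qquad\langle a_n-d_n/r_n,x_{n+1}\rangle=0,\qquad1\le n\le N. \tag{3.1}$$

This is (2.1) for our $G$. We always adjoin the triple $(m_0,a_0,\varphi_0)=(0,0,0)$. If a configuration satisfies (2.3) and $L\ge2\mu$, its points are therefore the iterates (1.3) for some $F\in\mathcal F_{\mu,L}$, with $x^*=0$. As the points are nonnegative,

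$$\|d_n\|\le\|m_n\|,\qquad\|y\|\le2\|m_n\|\quad\text{for }y\in[x_n,x_{n+1}]. \tag{3.2}$$

A *slide* with rate $\nu$, centre $z$ and offset $b$ is a string of consecutive steps with $\nu r_n<1$ on which

$$x_{n+1}-z=\frac{1-\nu r_n}{1+\nu r_n}(x_n-z),\qquad a_n=\nu(m_n-z),\qquad\varphi_n=\frac\nu2\|m_n-z\|^2-b .$$

On a slide $a_n=d_n/r_n$, and the points move monotonically along a segment towards $z$. If its steps have sum $s$, the distance to $z$ is multiplied by a number in $[1-2\nu s,(1+\nu s)^{-1}]$. Any two steps $i,k$ of a slide form a *$\nu$-quadratic pair*, which means that

$$a_i-a_k=\nu(m_i-m_k),\qquad\Gamma(i,k)=\frac\nu2\|m_i-m_k\|^2 .$$

We fix $\Lambda=2^{16}$ and $s_*=1/(40\Lambda)$. Below, $T$ is an integer larger than a suitable absolute constant.

The first proposition shows that a large step can amplify the error when the steps before it have a small, but not too small, sum.

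**Proposition 3.1.** *Cut a schedule $(r_1,\dots,r_N)$ after every step larger than $1$. Call a piece that ends with such a step a block, and call the sum of its other steps its duration. Let $J$ be the number of blocks, $g$ the number of blocks with duration in $[T^{-31},s_*]$, and $S$ the sum of all steps not exceeding $1$. Then there is a configuration with $\|x_1\|=1$ and*

$$\log_2\|x_{N+1}\|\ge8g-3J-3S \tag{3.3}$$

*that has the following properties, where $R_i=\|m_i\|$.*

(P1) *$\varphi_i\ge R_i^2/5$ and $\|a_i\|\le T^{32}R_i$ for all $i$.*

(P2) *$\ell_i(y)\le TR_n^2-R_i^2/10$ for $i\ge0$, $n\ge1$ and $y\in[x_n,x_{n+1}]$. In particular, $\varphi_n\le TR_n^2$.*

(P3) *For $i\ne k$, either $\Gamma(i,k)\ge T^{-3}(R_i^2+R_k^2)$, or the pair is $\nu$-quadratic with $\nu\in\{3/4,\Lambda\}$. The first alternative holds whenever $i$ or $k$ is a step of size at least $1/T$.*

(P4) *$\langle a_n,d_n\rangle\ge T^{-3}R_n^2$ whenever $r_n\ge1/T$.*

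*Proof.* Call the $g$ distinguished blocks *gaining* and the others *losing*. Call the last step of a block its *jump*. Each block starts at a point $pe$, where $p>0$ and $e$ is a coordinate vector. It ends on a new coordinate axis, with unit vector $e^+$. The first block has $p=1$. Consider a block with duration $s$ and jump of size $r>1$.

*Losing block.* The steps before the jump form a slide with rate $3/4$, centre $0$ and offset $0$. By convexity, $\log\frac{1+3t/4}{1-3t/4}\le t\log7$ on $[0,1]$. The slide therefore ends at $p'e$ with $8^{-s}p\le p'\le p$. Its midpoints are $\xi e$ with $p'\le\xi\le p$, and there $\varphi=\varphi^*=3\xi^2/8$.

The jump goes from $p'e$ to $(p'/8)e^+$, with

$$a=\frac{p'}2e-\frac{p'}{16r}e^+,\qquad\varphi=\frac{p'^2}{16}.$$

Here $a-d/r=\frac{p'}2(1-1/r)e$, so (3.1) holds. Also $\varphi^*\ge47p'^2/256$ and $\|m\|^2=65p'^2/256$.

*Gaining block.* Take one more new coordinate vector $e'$. The steps before the jump form a slide with rate $\Lambda$, centre $pe'$ and offset $3\Lambda p^2/4$. Its points are $p((1-t)e+te')$ with $0\le t\le t_*$, where the final value $t_*$ satisfies

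$$\Lambda s/2\le t_*\le2\Lambda s\le1/20 .$$

These points have norm in $[p/2,p]$. At a midpoint with parameter $t$ we have $a=\Lambda p(1-t)(e-e')$ and

$$\varphi=\Lambda p^2\big((1-t)^2-\tfrac34\big)\ge0.15\Lambda p^2,\qquad\varphi^*=\Lambda p^2\big(\tfrac34-t(1-t)\big)\ge0.7\Lambda p^2 .$$

The jump goes from the end of the slide to $32pe^+$, with

$$a=\frac dr+\frac{\Lambda p}{10t_*}e',\qquad\varphi=1024p^2 .$$

Again (3.1) holds. Moreover, $256p^2\le\|m\|^2\le257p^2$ and

$$\varphi^*\ge(\Lambda/20-256-1024)p^2\ge1024p^2.$$

Any steps after the last jump form a slide as in a losing block. A gaining block multiplies the norm by $2^5$, and a losing block multiplies it by at least $2^{-3-3s}$. This proves (3.3).

In all cases $\varphi_i,\varphi_i^*\ge R_i^2/5$. Except at gaining jumps, $\|a_i\|\le KR_i$ with an absolute constant $K$. At a gaining jump, the additional term has norm

$$\frac{\Lambda p}{10t_*}\le\frac p{5s}\le T^{31}p.$$

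This proves (P1).

The $e'$-coordinate of any $x_k$ is at most $2t_*\|x_k\|$. Hence, after enlarging $K$, we have $\langle a_i,x_k\rangle\le KR_i\|x_k\|$ for all $i$ and $k$, including gaining jumps. By (3.2), $\ell_i(y)\le2KR_iR_n-R_i^2/5$ on $[x_n,x_{n+1}]$, and (P2) follows from Young's inequality.

We next show that, if $i\ne k$ are not in the same slide, then

$$\langle a_i,m_k\rangle\le0.9(\varphi_i^*+\varphi_k). \tag{3.4}$$

This is clear if either index is $0$. Let $i$ belong to the piece that starts at $pe$. The only positive coordinates of $a_i$ are along $e$ and possibly $e'$. So the left side of (3.4) is nonpositive unless $k$ belongs to the same piece or is the preceding jump. This leaves three cases.

- *$k$ is the preceding jump.* Then $\varphi_k\ge p^2$, and $m_k$ has $e$-coordinate $p/2$ and no $e'$-coordinate. If $i$ is in a gaining slide, the left side is at most $\Lambda p^2/2\le0.9\varphi_i^*$. Otherwise it is at most $p^2/2\le0.9\varphi_k$.

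- *$i$ and $k$ are in one losing block.* The two required inequalities are
$$\tfrac38\xi p'\le0.9\big(\tfrac38\xi^2+\tfrac1{16}p'^2\big),\qquad\tfrac12\xi p'\le0.9\big(\tfrac38\xi^2+\tfrac{47}{256}p'^2\big).$$
Both hold at $\xi=p'$, and the differences of the two sides increase for $\xi\ge p'$.

- *$i$ and $k$ are in one gaining block.* If $k$ is the jump, the left side is at most $\Lambda p^2/2\le0.9\varphi_i^*$. If $i$ is the jump, it is at most $p^2/2+\Lambda p^2/10\le0.9\varphi_k$.

By (3.4), all these pairs satisfy $\Gamma(i,k)\ge(R_i^2+R_k^2)/50$.

Pairs in one slide are quadratic. Suppose that a step $n$ of a slide has $r_n\ge1/T$. Since $\|a_n\|\ge3R_n/4$, every other midpoint $m_k$ of that slide satisfies

$$\|m_k-m_n\|\ge\|d_n\|\ge\frac{3R_n}{4T}.$$

Thus $R_n+R_k\le4T\|m_k-m_n\|$, which completes the proof of (P3). For the same step, $\langle a_n,d_n\rangle=r_n\|a_n\|^2\ge R_n^2/(2T)$. Finally, $\langle a,d\rangle\ge p'^2/4$ at a losing jump and $\langle a,d\rangle\ge\Lambda p^2/20$ at a gaining jump. This proves (P4). □

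Proposition 3.1 yields no gain from large steps that follow one another directly. The second proposition shows that such steps can be made to cancel in pairs.

**Proposition 3.2.** *Take a configuration with properties (P1)–(P4), and choose some of its steps of size at least $1/T$, called hosts. After each host insert a string*

$$\sigma_1,h_1,\sigma_2,h_2,\dots,\sigma_q,h_q,$$

*which may depend on the host. Assume that $q$ is even with $2\le q\le2T$, that each $h_l$ is a step of size at least $1/T$, and that each $\sigma_l$ is a possibly empty string of steps with sum at most $T^{-30}$. Then the enlarged schedule has a configuration with the same first and last points that satisfies (2.3) with $\mu=T^{-12}$ and $L=T^{76}$.*

*Proof.* We first define the configuration. Fix a host $n$, and put

$$R=R_n,\qquad\eta=T^{-6}R,\qquad\omega=T^{-5}.$$

Let $y_l=x_{n+1}$ for odd $l$ and $y_l=x_n-2\omega d_n$ for even $l$. These points lie in $[x_n,x_{n+1}]$, and

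$$m':=\frac{y_l+y_{l+1}}2=m_n-\omega d_n=(1-\omega)m_n+\omega x_{n+1}.$$

Take new coordinate vectors $u_1,\dots,u_q$, used for this host only, and set $u_{q+1}=0$. For a point $w$, let $w_l$ be its $u_l$-coordinate and $\bar w$ its projection onto the original coordinates. A tilde marks the data of the new configuration. Original steps that are not hosts are left unchanged.

(a) The host now goes from $x_n$ to $y_1+\eta u_1$, with $\tilde a=a_n-\eta u_1/(2r_n)$ and $\tilde\varphi=\varphi_n$. The vector in (3.1) is unchanged. For every original index $i$, host or not, we get

$$\tilde\ell_i(w)\le\ell_i(\bar w)+T^{-11}R_i^2\qquad(w\ge0). \tag{3.5}$$

(b) The string $\sigma_l$ is a slide with rate $\nu=2T^{15}$, centre $y_l$ and offset $T^3R^2/4$. It goes from $y_l+\eta u_l$ to $y_l+\eta_lu_l$, where $(1-4T^{-15})\eta\le\eta_l\le\eta$. Since $\nu\eta^2/2=T^3R^2$, each of its steps satisfies

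$$\tilde\varphi\ge0.74\,T^3R^2,\qquad\tilde\varphi^*\ge1.24\,T^3R^2 . \tag{3.6}$$

(c) The step $h_l$ goes from $y_l+\eta_lu_l$ to $y_{l+1}+\eta u_{l+1}$, with

$$\tilde a=v_l+T^9Ru_l-\frac{\eta}{2h_l}u_{l+1},\qquad v_l=\frac{y_l-y_{l+1}}{2h_l},\qquad\tilde\varphi=\varphi_n-lT^{-10}R^2 .$$

The vector in (3.1) is $(T^9R-\eta_l/(2h_l))u_l$, so (3.1) holds. We have $\|v_l\|\le TR$. From $T^9R(\eta-\eta_l)/2\le2T^{-12}R^2$ and $\eta^2/(4h_l)\le T^{-11}R^2/4$ we obtain

$$\tilde\ell(w)\le\tilde\varphi+\langle v_l,\bar w-m'\rangle+T^9R\Big(w_l-\frac\eta2\Big)+T^{-11}R^2\qquad(w\ge0). \tag{3.7}$$

Because $q$ is even, the inserted string ends at $x_{n+1}$. So we have a configuration with the original first and last points.

For an inserted step $k$, let $R_k$ be the number $R$ of its host. Then every index satisfies

$$\tilde\varphi_k\ge R_k^2/6,\qquad\|\tilde m_k\|\le3R_k,\qquad\|\tilde a_k\|\le2T^{32}R_k, \tag{3.8}$$

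and the projection of $\tilde m_k$ onto the original coordinates has norm at most $2R_k$.

We claim that each pair $i\ne k$ either is $\nu$-quadratic with $3/4\le\nu\le2T^{15}$, or satisfies

$$\tilde\Gamma(i,k)\ge T^{-11}(R_i^2+R_k^2). \tag{3.9}$$

Write $w=\tilde m_k$.

*Case 1: $i$ is an original index, possibly $0$.* Suppose first that $k$ is original too. If neither is a host, the pair is unchanged and (P3) applies. Otherwise (3.9) follows from the first alternative in (P3) and from (3.5).

Suppose that $k$ is a step $h_l$ with host $n\ne i$. By (P2),

$$\ell_i(m')=(1-\omega)\ell_i(m_n)+\omega\ell_i(x_{n+1})\le\varphi_n-(1-\omega)\Gamma(i,n)+T^{-4}R_n^2 .$$

Together with (P3) and (3.5), this gives

$$\tilde\Gamma(i,k)\ge(1-\omega)T^{-3}(R_i^2+R_n^2)-(T^{-4}+2T^{-9})R_n^2-T^{-11}R_i^2 .$$

If $k$ is a step $h_l$ with host $i$, then $\ell_i(m')\le\varphi_i-T^{-8}R_i^2$ by (P4). Hence

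$$\tilde\Gamma(i,k)\ge(T^{-8}-2T^{-9}-T^{-11})R_i^2 .$$

If $k$ lies in a string $\sigma_l$, then (P2), (3.5) and (3.6) give

$$\tilde\Gamma(i,k)\ge(0.74\,T^3-T)R_k^2+(0.1-T^{-11})R_i^2 .$$

Each of these three bounds implies (3.9).

*Case 2: $i$ is a step $h_l$ with host $n$.* Suppose first that $k$ is the step just before $\sigma_l$, that is, the host if $l=1$ and $h_{l-1}$ otherwise. Then $w_l=\eta/2$ and $\tilde\varphi_k=\tilde\varphi_i+T^{-10}R^2$. For $l\ge2$ we have $\bar w=m'$. For $l=1$ we have

$$\langle v_1,\bar w-m'\rangle=-\omega(1-\omega)\|d_n\|^2/h_1\le0 .$$

In both situations, (3.7) gives $\tilde\Gamma(i,k)\ge(T^{-10}-T^{-11})R^2$.

If $k$ lies in $\sigma_l$, then $w_l\le\eta$, and (3.7) gives $\tilde\ell_i(w)\le0.6\,T^3R^2$. By (3.6), $\tilde\Gamma(i,k)\ge0.14\,T^3R^2$.

For every other $k$ we have $w_l=0$. Then (3.7) and Young's inequality give

$$\tilde\ell_i(w)\le TR_i^2+2TR_i(R_k+R_i)-\tfrac12T^3R_i^2+R_i^2\le\tfrac1{12}R_k^2-R_i^2 ,$$

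so $\tilde\Gamma(i,k)\ge R_i^2+R_k^2/12$. Thus (3.9) holds throughout this case.

*Case 3: $i$ lies in a string $\sigma_l$.* If $k$ lies in the same string, the pair is quadratic. Otherwise $w_l\le\eta/2$, and by (3.6),

$$\tilde\ell_i(w)\le\nu\eta^2/2-\tilde\varphi_i^*\le-0.24\,T^3R_i^2.$$

With (3.8) this gives (3.9), and the claim is proved.

It remains to deduce (2.3). By (3.8),

$$T^{-12}\|\tilde m_i-\tilde m_k\|^2+T^{-76}\|\tilde a_i-\tilde a_k\|^2\le26\,T^{-12}(R_i^2+R_k^2),$$

so (3.9) implies (2.3). For a quadratic pair, (2.3) follows from $\nu/2\ge T^{-12}+T^{-76}\nu^2$. □

We can now prove the lower bound. The remaining task is to choose the scale that separates small steps from large ones.

**Theorem 3.3.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, let $N\ge1$, and let $r_1,\dots,r_N$ be any positive numbers. Then there are a dimension $D$, a function $F\in\mathcal F_{\mu,L}$ on $\mathbb R^D$ and a nonzero $x_1\in\mathbb R^D_+$ such that, with $G$ the indicator function of $\mathbb R^D_+$, the solution of (1.1) is $x^*=0$ and the iterates (1.3) satisfy*

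$$\|x_{N+1}-x^*\|\ge\exp(-N\kappa^{-c})\,\|x_1-x^*\| .$$

*Proof.* Put $T=\lfloor\kappa^{1/90}\rfloor$. Multiplying $F$ by a positive constant and dividing the steps by it does not change the iterates. We may therefore assume that $L=T^{76}$, and then $\mu\le T^{-14}$.

*Step 1: reduction of the schedule.* Call a step *long* if it exceeds $1$. A *gap* is the possibly empty string between two consecutive long steps. It is *negligible* if its sum is at most $T^{-30}$.

We process the long steps from left to right, retaining the first. Suppose that the next two gaps after a retained long step are both negligible. Then we delete these gaps and the long step that follows each. We repeat this as long as possible, but at most $T$ times. We then retain the next long step and continue from it. The result is the *reduced schedule*.

Suppose that the deletions at a retained long step stop after fewer than $T$ rounds. Then the next two original gaps, if they exist, are not both negligible. If the first of them is negligible, the second is not, so nothing is deleted at the long step between them. Hence two consecutive negligible gaps can occur in the reduced schedule only directly after a long step with $T$ rounds of deletion. Each round deletes at least two steps, so there are at most $N/T$ such places.

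*Step 2: a configuration for each scale.* For $\rho\in[1,T]$, put

$$J(\rho)=\#\{n:r_n>\rho\},\qquad S(\rho)=\sum_{r_n\le\rho}\frac{r_n}\rho,$$

where $n$ runs over the reduced schedule. Divide all steps by $\rho$, and apply Proposition 3.1 to the reduced schedule.

Consider a block other than the first. If its duration is less than $T^{-31}$, then its steps before the jump had sum less than $T^{-30}$ before the division. They therefore form a negligible gap.

Group the blocks in pairs $(2,3),(4,5),\dots$. By Step 1, all but at most $N/T$ pairs contain a block of duration at least $T^{-31}$. At most $S(\rho)/s_*$ blocks have duration greater than $s_*$. Consequently,

$$g\ge\frac{J(\rho)}2-1-\frac NT-\frac{S(\rho)}{s_*}.$$

After the division, long steps exceed $1/T$, and negligible gaps still have sum at most $T^{-30}$. So Proposition 3.2 restores all deleted steps. Lemma 2.1 then gives a function in $\mathcal F_{T^{-12},T^{76}}$ for the schedule $(r_n/\rho)$. Dividing this function by $\rho$ gives a function in $\mathcal F_{\mu,L}$ for the original schedule. By (3.3), its iterates satisfy $\|x_1\|=1$ and

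$$\log_2\|x_{N+1}\|\ge J(\rho)-K_1S(\rho)-8-\frac{8N}T,\qquad K_1=3+\frac8{s_*}. \tag{3.10}$$

*Step 3: choice of the scale.* Let $\gamma=1/(1+K_1)$, so that $K_1\gamma=1-\gamma$. We show that every step $r$ contributes at least $-1$ to

$$\int_1^T\big(J(\rho)-K_1S(\rho)\big)\gamma\rho^{\gamma-1}\,d\rho .$$

If $r\ge T$, its contribution is positive. If $1\le r<T$, its contribution is at least

$$\int_1^r\gamma\rho^{\gamma-1}d\rho-(1-\gamma)r\int_r^\infty\rho^{\gamma-2}d\rho=(r^\gamma-1)-r^\gamma=-1 .$$

If $r<1$, it is at least $-(1-\gamma)r\int_1^\infty\rho^{\gamma-2}d\rho=-r$.

The weight $\gamma\rho^{\gamma-1}$ has total mass $T^\gamma-1$. Hence some $\rho\in[1,T]$ satisfies

$$J(\rho)-K_1S(\rho)\ge-\frac N{T^\gamma-1}.$$

Put $c=\gamma/100$. If $\kappa_0$ is large enough, (3.10) with this $\rho$ yields

$$\|x_{N+1}\|\ge2^{-8}\exp\big(-\tfrac12N\kappa^{-c}\big)\|x_1\| . \tag{3.11}$$

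*Step 4: removal of the factor $2^{-8}$.* Apply (3.11) to the given schedule repeated $k$ times. No iterate is $0$, because $0$ is stationary. During at least one repetition, the norm is multiplied by at least $2^{-8/k}\exp(-N\kappa^{-c}/2)$. For large $k$ this exceeds $\exp(-N\kappa^{-c})$. Take the first point of that repetition as $x_1$. □

In [16, Theorem 4.1] the function $G$ is real-valued. The lower bound holds in that setting too.

**Corollary 3.4.** *Theorem 3.3 remains true with $G(x)=\tau\|x\|_1$, for a number $\tau>0$ depending on the example, in place of the indicator function.*

*Proof.* Take $F$ and the iterates from Theorem 3.3. Choose $\tau>0$ so that no coordinate of any $a_n-d_n/r_n$ exceeds $2\tau$. Put $\hat F(x)=F(x)-\tau\langle\mathbf 1,x\rangle$, where $\mathbf 1=(1,\dots,1)$. By (3.1), the coordinates of

$$d_n/r_n-\nabla\hat F(m_n)=\tau\mathbf 1-(a_n-d_n/r_n)$$

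lie in $[-\tau,\tau]$, and they equal $\tau$ wherever $x_{n+1}$ is positive. Thus (2.1) holds for $\hat F$ and $\tau\|\cdot\|_1$. The solution is still $0$, since $\nabla\hat F(0)=-\tau\mathbf 1$. □

The next theorem shows that the exponent in Theorem 3.3 cannot exceed $1/2$.

**Theorem 3.5.** *Let $F\in\mathcal F_{\mu,L}$, let $G$ be proper, convex and lower semicontinuous, and let $G(x_1)<\infty$. If $r_n=1/\sqrt{\mu L}$ for all $n$, then the iterates (1.3) satisfy*

$$\|x_{N+1}-x^*\|^2\le\frac{3\sqrt\kappa}\mu\Big(1+\frac1{2\sqrt\kappa}\Big)^{1-N}\Delta(x_1),\qquad N\ge1 .$$

*Proof.* Normalize the problem, write $r=r_n$, and put $W_n=E_n+\|d_n\|^2/(2r)$. For $n\ge2$, let $v=d_{n-1}+d_n$ and $u=a_n-a_{n-1}$. Lemma 2.3 (iii) becomes

$$W_{n-1}-W_n\ge\frac{\|v\|^2}{2r}+\frac{\|u\|^2}{2L}. \tag{3.12}$$

By (2.1) and the subgradient inequalities with test point $0$,

$$F(m_k)+\frac\mu2\|m_k\|^2+G(x_{k+1})\le\frac{\langle d_k,m_k\rangle-\|d_k\|^2}r+\langle a_k,d_k\rangle .$$

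Add these inequalities for $k=n-1$ and $k=n$. Using $m_n=m_{n-1}-v$ and $\|d_{n-1}\|^2+\langle d_n,v\rangle\ge0$, we obtain

$$E_n+\frac{\|d_n\|^2}r+F(m_{n-1})+\frac\mu2\|m_{n-1}\|^2\le\frac{\langle v,m_{n-1}\rangle}r+\langle a_{n-1},v\rangle+\langle u,d_n\rangle .$$

The three terms on the right are at most

$$\frac\mu2\|m_{n-1}\|^2+\frac{\|v\|^2}{2\mu r^2},\qquad F(m_{n-1})+\frac L2\|v\|^2,\qquad\frac{\|d_n\|^2}{2r}+\frac r2\|u\|^2,$$

respectively. Hence, by (3.12),

$$W_n\le\Big(\frac1{r\mu}+rL\Big)(W_{n-1}-W_n)=2\sqrt\kappa\,(W_{n-1}-W_n).$$

Lemma 2.3 (ii) gives $W_1\le\frac34\sqrt\kappa\,\Delta(x_1)$. Since $r\le1/\mu$, we also have $\|x_{N+1}\|^2\le2\|m_N\|^2+2\|d_N\|^2\le4W_N/\mu$. The assertion follows. □

By Lemma 2.3 (i), one preliminary step of size $1/L$ from an arbitrary point $x$ produces a point with $\Delta\le\frac L2\|x-x^*\|^2$. Therefore $N(\kappa,\varepsilon)=O(\sqrt\kappa\log(\kappa/\varepsilon))$ for the whole class.

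## 4. Applications

We now apply Lemma 2.3 to two classes of problems that escape the lower bound. The first is smooth convex minimization. Here (1.3) is the implicit midpoint rule for the gradient flow of $F$, and we use increasing steps.

**Theorem 4.1.** *Let $F\in\mathcal F_{\mu,L}$ and $G=0$. Put $N=\lceil\log_2\kappa\rceil$ and $r_n=2^{n-1}/L$ for $1\le n\le N$. Then the iterates (1.3) satisfy*

$$\|x_{N+1}-x^*\|^2\le\tfrac23\|x_1-x^*\|^2 .$$

*Proof.* Normalize the problem. Since $d_n=r_n\nabla F(m_n)$,

$$\|x_n\|^2-\|x_{n+1}\|^2=4\langle d_n,m_n\rangle\ge4r_nF(m_n)\ge0 .$$

Put $\psi_n=2r_nF(m_n)+\|d_n\|^2$. Lemma 2.3 (i) gives $\psi_1\le\|x_1\|^2/2$. By Lemma 2.3 (iii) and $r_n=2r_{n-1}$,

$$\psi_n\le2r_nF(m_{n-1})+\|d_{n-1}\|^2=\psi_{n-1}+2r_{n-1}F(m_{n-1})\le\psi_{n-1}+\tfrac12\big(\|x_{n-1}\|^2-\|x_n\|^2\big).$$

Summing, we get $\psi_N\le\|x_1\|^2-\|x_{N+1}\|^2/2$.

Since $r_N\mu\ge1/2$, we have $2\langle d_N,m_N\rangle\ge\|m_N\|^2$. Hence

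$$\|x_{N+1}\|^2=\|m_N-d_N\|^2\le\|d_N\|^2\le\psi_N,$$

and the result follows. □

The second class is the linear inverse problem $Cx=z$ with an arbitrary convex constraint or penalty $G$. Here we use decreasing steps.

**Theorem 4.2.** *Let $F(x)=\frac12\|Cx-z\|^2$, where $z\in H$ and $C$ is a linear operator on $H$ with $\mu\|x\|^2\le\|Cx\|^2\le L\|x\|^2$. Let $G$ be proper, convex and lower semicontinuous, and let $G(x_1)<\infty$. Put $N=\lceil\log_2\kappa\rceil$ and $r_n=2^{1-n}/\mu$ for $1\le n\le N$. Then the iterates (1.3) satisfy*

$$\Delta(x_{N+1})\le\tfrac45\Delta(x_1).$$

*Proof.* Normalize the problem, so that $F(x)=\frac12\|Cx\|^2$, and write $\Phi_n=\Phi(x_n)$. Since $F$ is quadratic, $F(x_n)-F(x_{n+1})=2\langle a_n,d_n\rangle$. Together with (2.1), this gives

$$\Phi_n-\Phi_{n+1}\ge2\|d_n\|^2/r_n . \tag{4.1}$$

Lemma 2.3 (ii) gives $E_1\le\frac34\Phi_1$. By Lemma 2.3 (iii), $r_n=r_{n-1}/2$ and (4.1),

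$$E_n-E_{n-1}\le\frac{\|d_{n-1}\|^2}{4r_n}\le\frac14(\Phi_{n-1}-\Phi_n).$$

Since $r_N\le2/L$, inequality (4.1) also yields

$$E_N=\frac{\Phi_N+\Phi_{N+1}}2-\frac12\|Cd_N\|^2\ge\Phi_{N+1}+\Big(\frac1{r_N}-\frac L2\Big)\|d_N\|^2\ge\Phi_{N+1}.$$

Combining these estimates gives $\Phi_{N+1}\le\frac34\Phi_1+\frac14(\Phi_1-\Phi_{N+1})$, which is the assertion. □

Let $\kappa\ge2$ and $\varepsilon\le1/\kappa$. Repeating the cycle of Theorem 4.1 reaches relative error $\varepsilon$ in $O(\log\kappa\,\log(1/\varepsilon))$ steps. The same holds for the cycle of Theorem 4.2 after one preliminary step of size $1/L$. Both classes contain the problems with $F(x)=\nu\|x\|^2/2$, $\mu\le\nu\le L$, and $G=0$. By Lemma 2.2, this order is therefore optimal for each class.
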